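\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\Ind}{\mathbf I}
\newcommand{\ti}{\widetilde}
\newcommand{\Wo}{W^{\rightarrow}}

\title{The gain from changing places in a Poisson fishing model\\
with convex utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An angler divides a fixed time among $k$ places. The catches form independent
compound Poisson processes with known laws, and time costs nothing. Each place
has a convex nondecreasing utility which vanishes at zero. It has been stated
that such an angler should never change place. We find the largest factor by
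which he can beat the best single place. If doubling a catch multiplies its
utility by at most $D$, the factor is at most $(e^{-1}+o(1))\ln\ln D$ as
$D\to\infty$, whatever the number of places and of changes. For \emph{every}
convex utility with doubling constant $D$ we construct a lake, using multiples
of this utility, at which the bound is asymptotically attained without ever
returning to a place. We also find the factor for each $k$, up to a relative
error which tends to zero uniformly in $k$. When the expected utilities are
polynomials in time with nonnegative coefficients and bounded degree, the best
constant is found exactly. Examples show that no bound independent of $k$
survives if linear costs or general renewal processes are admitted.
\end{abstract}

\section{Introduction}

The subject of this article is the value of changing places in the fishing
problem. The problem goes back to Starr~\cite{starr}, and Ferguson~\cite{ferguson}
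surveys its history. Karpowicz and Szajowski~\cite{ks} added a second place and
solved the resulting double stopping problem by dynamic programming (see also
\cite{karpowicz,ks2}). Their paper closes with the statement that, for Poisson
catches, increasing convex utilities and concave costs, both optimal stopping
times equal the time at which the ticket expires. Let us read it favourably,
admitting unbounded utilities and starting at the better place. It then says
that a change of place is useless. The analogous statement is true for bandits
whose mean rewards are deterministic increasing functions of the number of
pulls \cite{hkr,metelli}. In the fishing model it is false, even without costs
(Example~\ref{ex:two}). We determine how far the rule of staying put can be
improved.

The model is as follows. The ticket is valid for one unit of time, and the lake
has $k\ge2$ places. At place $i$ fish are caught according to a Poisson process
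$N_i$ of rate $\alpha_i>0$, and they have positive i.i.d.\ weights $X_{i,n}$.
All these objects are independent. The mass caught during $t$ units of time
spent at place $i$ is
\[
  M^i_t=\sum_{n=1}^{N_i(t)}X_{i,n}.
\]
A \emph{utility} is a convex nondecreasing function $g$ on $[0,\infty)$ with
$g(0)=0$. Place $i$ has a utility $g_i$. An angler who spends the times
$t_1,\dots,t_k$ at the $k$ places receives $\sum_i g_i(M^i_{t_i})$. There are no
costs, except in Example~\ref{ex:cost}. We put
\[
  V_i(t)=\E g_i(M^i_t),\qquad V^*=\max_iV_i(1),
\]
and assume that $V_i(t)<\infty$ for all $t$ and that $V^*>0$. Thus $V^*$ is the
value of staying at the best place. The \emph{doubling constant} $D(g)$ is the
least $D$ such that $g(2x)\le Dg(x)$ for all $x$.

The answer is expressed through the functions
\begin{equation}\label{eq:G}
  \Psi(x)=(1-e^{-x})\exp\Big(-\frac{x}{e^x-1}\Big),\qquad
  G_k(L)=1+(k-1)\,\Psi\Big(\frac{L}{k-1}\Big),
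\end{equation}
where $\Psi(0)=0$. Take any utility $g$ with a finite doubling constant $D$, and
consider the lakes whose utilities are multiples of $g$. We prove that the
supremum of the ratio of the optimal value to $V^*$ is
\[
  (1+o(1))\,G_k(\ln\ln D)\qquad(D\to\infty),
\]
uniformly in $k$ and $g$, whether returns are allowed or not
(Corollary~\ref{cor:main}). The ratio is therefore close to $k$ while $k$ is
small compared with $\ln\ln D$, and it saturates at about $e^{-1}\ln\ln D$. The
upper bound allows unrelated utilities at different places.

The closest earlier estimates known to us are the decoupling inequalities for
randomly stopped sums of Klass~\cite{klass} and, for powers, of
Hitczenko~\cite{hitczenko}. Applied to each place, they bound the ratio
independently of $k$, but by a power of $D$. Even the best decoupling constant
is exponentially larger than the true ratio (Remark~\ref{rem:dec}). A related
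question, the cost of forbidding returns to an arm, was studied by Farias and
Madan~\cite{fm} under decreasing returns and by Gupta et al.~\cite{gkmr} for
general Markov arms. None of these results is used in our proofs.

\section{The optimization problem}

Let $\F^i_r=\sigma(M^i_s,\,s\le r)$. Following Mandelbaum~\cite{mandelbaum}, we
describe a \emph{strategy} by the times $\tau_i(t)$ spent at the places up to the
moment $t\in[0,1]$. They start from $0$, are nondecreasing in $t$, and satisfy
\[
  \sum_i\big(\tau_i(t')-\tau_i(t)\big)\le t'-t\quad(t\le t'),\qquad
  \bigcap_i\{\tau_i(t)\le r_i\}\in\F^1_{r_1}\vee\dots\vee\F^k_{r_k}.
\]
The value of the problem is
\[
  W=\sup\ \E\sum_{i=1}^k g_i\big(M^i_{\tau_i(1)}\big).
\]
Let $\Wo$ be the same supremum over the strategies which visit the places in the
order $1,\dots,k$ and never return. Visits of length zero are allowed, so
$V^*\le\Wo\le W$. For $k=2$, $\Wo$ is the value of the double stopping problem
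of \cite{ks} with zero costs. Throughout, $C$ denotes absolute constants which
may change from line to line.

The upper bounds are reduced to a single place. A \emph{clock} is a family of
stopping times $\tau(t)$, $t\in[0,1]$, with $\tau(0)=0$ and
$0\le\tau(t')-\tau(t)\le t'-t$ for $t\le t'$. We write $\ell(t)=\E\tau(t)$. If the
paths at all places other than $i$ are fixed, then $\tau_i$ is a clock for
$(\F^i_r)$. Suppose that deterministic functions $\gamma_i\ge0$ satisfy
\begin{equation}\label{eq:price}
  \E g_i\big(M^i_{\tau(1)}\big)\le\int_0^1\gamma_i(t)\,d\ell(t)
  \qquad\text{for every clock $\tau$ for $(\F^i_r)$}.
\end{equation}
Integrating over the other paths and using $\sum_i d\,\E\tau_i(t)\le dt$, we get
\begin{equation}\label{eq:reduction}
  W\le\int_0^1\max_i\gamma_i(t)\,dt .
\end{equation}
This is the familiar device of charging a price for time (cf.\
Whittle~\cite{whittle}). The task is to find good prices.

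Let $M$ be a compound Poisson process with respect to some filtration, with
jump measure $\nu$. Let $g\ge0$ be convex and nondecreasing, where for the moment
$g(0)>0$ is allowed. Put
\[
  v(x,t)=\E g(x+M_t),\qquad V(t)=v(0,t),\qquad \Phi(x,t)=v(x,t)-V(t),
\]
and assume that $v$ is finite. This holds at our places, because
$V(t+1)\ge\Prob(M_1\ge x)\,v(x,t)$. Differentiating the Poisson series gives
\begin{equation}\label{eq:gen}
  \partial_tv(x,t)=\int[v(x+z,t)-v(x,t)]\,\nu(dz)
  =\E\int[g(x+M_t+z)-g(x+M_t)]\,\nu(dz).
\end{equation}
This expression is nonnegative and, by convexity, nondecreasing in $x$ and in
$t$. Hence $V$ is convex, $\Phi$ is nonnegative and nondecreasing in $t$, and
\begin{equation}\label{eq:slope}
  \partial_tv(x,t)\le v(x,t+s)/s\qquad(s>0).
\end{equation}

\begin{lemma}\label{lem:basic}
{\rm(i)} If $\sigma\le u$ is a stopping time and $\chi$ is a random variable with
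values in $[0,1]$, then
\[
  \E\Phi(M_\sigma,u-\sigma)\le V'(u)\,\E\sigma,\qquad
  \E[\chi\,v(M_\sigma,u-\sigma)]\le V(u)\,\E\chi+V'(u)\,\E\sigma .
\]
{\rm(ii)} Let $\tau$ be a clock, let $h\le\min\{1,u,w\}$, and put
$\rho(t)=\min\{u-\tau(t),w-t\}$. Then
\[
  \E\Phi\big(M_{\tau(h)},\rho(h)\big)\le\int_0^hV'(\min\{u,w-t\})\,d\ell(t).
\]
\end{lemma}

\begin{proof}
(i) By the strong Markov property,
$\E\Phi(M_\sigma,u-\sigma)=\E[V(u)-V(u-\sigma)]\le V'(u)\E\sigma$. The second
inequality follows from $v=V+\Phi$ and $\Phi\ge0$.

(ii) Let $t<t'\le h$ and $\delta=\tau(t')-\tau(t)$. Then
$0\le\rho(t')\le\rho(t)-\delta$. By the strong Markov property, both
$v(M_{\tau(t')},\rho(t)-\delta)$ and $v(M_{\tau(t)},\rho(t))$ have expectation
$\E g(M_{\tau(t)+\rho(t)})$. Since $\Phi$ is nondecreasing in its second argument,
\begin{align*}
  \E\Phi\big(M_{\tau(t')},\rho(t')\big)-\E\Phi\big(M_{\tau(t)},\rho(t)\big)
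  &\le\E[V(\rho(t))-V(\rho(t)-\delta)]\\
  &\le V'(\min\{u,w-t\})\,\big(\ell(t')-\ell(t)\big).
\end{align*}
Sum over a partition of $[0,h]$, use $\Phi(0,\cdot)=0$, and let the mesh tend to
zero.
\end{proof}

\begin{theorem}\label{thm:envelope}
For every lake,
\[
  W\le\int_0^1\max_iV_i'(t)\,dt\le kV^*.
\]
In particular, staying at place $j$ is optimal if $V_j'\ge V_i'$ on $[0,1]$ for
all $i$.
\end{theorem}

\begin{proof}
Take $h=u=w=1$ in Lemma~\ref{lem:basic}(ii). Then $\rho(1)=0$ and
$\Phi(x,0)=g_i(x)$, so \eqref{eq:price} holds with $\gamma_i(t)=V_i'(1-t)$. For
the second inequality, bound the maximum by the sum.
\end{proof}

We shall need some properties of the functions \eqref{eq:G}. For $x>0$,
$\Psi(x)$ is the maximum of $u-u^{e^x}$ over $u\in[0,1]$. It is attained at
$u=e^{-\omega}$, where $\omega=x/(e^x-1)$, and $\Psi'(x)=\omega e^{-\omega}$. The
number $\omega$ decreases in $x$ and lies between $1-x/2$ and $1$. Thus $\Psi$ is
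increasing and concave, $\Psi(\infty)=1$, and $x-x^2/4\le e\Psi(x)\le x$. It
follows that $G_k(L)$ is nondecreasing in $k$, is concave and $e^{-1}$-Lipschitz
in $L$, and satisfies
\begin{equation}\label{eq:Gbounds}
  1+\frac Le-\frac{L^2}{4e(k-1)}\le G_k(L)\le1+\frac Le .
\end{equation}
Moreover,
\begin{equation}\label{eq:powers}
  \max_{0\le u\le1}|u^y-u^{y'}|=\Psi\big(|\ln(y/y')|\big)\le|\ln(y/y')|
  \qquad(y,y'>0).
\end{equation}
For $y_1\ge\dots\ge y_k>0$, and for a measure $\pi$ on $(0,\infty)$, put
\[
  I(y_1,\dots,y_k)=1+\sum_{i=1}^{k-1}\Psi\Big(\ln\frac{y_i}{y_{i+1}}\Big),
  \qquad \hat\pi(t)=\int ye^{-yt}\,\pi(dy).
\]

\begin{lemma}\label{lem:max}
If $\pi_1,\dots,\pi_k$ are measures of mass at most one on a nonempty Borel set
$Y\subset(0,\infty)$, then
\[
  \int_0^\infty\max_i\hat\pi_i(t)\,dt
  \le\sup\{I(y_1,\dots,y_k):\ y_1\ge\dots\ge y_k,\ y_i\in Y\}.
\]
For $Y=[1,e^L]$ the right side equals $G_k(L)$.
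\end{lemma}

\begin{proof}
We may enlarge the $\pi_i$ to probability measures. A maximum of expectations is
at most the expectation of the maximum, so it suffices to treat point masses at
$y_1\ge\dots\ge y_k$. With $f_i(t)=y_ie^{-y_it}$ we have
$\max_if_i\le f_k+\sum_{i<k}(f_i-f_{i+1})^+$. The function $f_i-f_{i+1}$ changes
sign at most once, so its positive part has integral
$\max_t(e^{-y_{i+1}t}-e^{-y_it})=\Psi(\ln(y_i/y_{i+1}))$. The last assertion holds
because $\Psi$ is increasing and concave.
\end{proof}

\section{Construction of the extremal lakes}

In the extremal lakes catches are rare, and place $i$ pays well only after about
$y_i$ of them. A place with large $y_i$ is worth trying only at the very
beginning of the day. The angler therefore tries the places in decreasing order
of $y_i$, and settles where he first catches a fish.

\begin{lemma}\label{lem:tour}
Let $y_1\ge\dots\ge y_k>0$. Suppose that $\alpha_i\le\eta$ and
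$|V_i(t)-t^{y_i}|\le\eta$ for all $i$ and all $t\in[0,1]$. Then
\[
  \Wo\ge e^{-\eta}\big(I(y_1,\dots,y_k)-2k\eta\big).
\]
\end{lemma}

\begin{proof}
For $1\le i<k$ the function $u^{y_{i+1}}-u^{y_i}$ attains its maximum on $[0,1]$
at a point $u_i\in[e^{-1/y_{i+1}},e^{-1/y_i}]$. Put $u_0=1$ and $u_k=0$, so that
$u_0\ge u_1\ge\dots\ge u_k$. As long as he has caught nothing, the angler fishes
at place $i$ while the remaining time lies between $u_i$ and $u_{i-1}$. After his
first catch he stays where he is.

He reaches place $i$ with probability at least $e^{-\eta}$. Given this, his
expected payoff there is
\[
  V_i(u_{i-1})-e^{-\alpha_i(u_{i-1}-u_i)}V_i(u_i)\ge V_i(u_{i-1})-V_i(u_i)\ge0 .
\]
It remains to note that
$\sum_{i\le k}(u_{i-1}^{y_i}-u_i^{y_i})
=1+\sum_{i<k}(u_i^{y_{i+1}}-u_i^{y_i})=I(y_1,\dots,y_k)$.
\end{proof}

\subsection{Polynomial expected utilities}

Let $p\ge2$ be an integer. We say that a lake has \emph{degree at most $p$} if
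each $V_i$ is a polynomial of degree at most $p$ with nonnegative coefficients.
This is so whenever each $g_i$ is such a polynomial, because the cumulants of
$M^i_t$ are positive multiples of $t$.

\begin{theorem}\label{thm:poly}
Over the lakes with $k$ places and degree at most $p$,
\[
  \sup\frac{W}{V^*}=\sup\frac{\Wo}{V^*}
  =\max\{I(n_1,\dots,n_k):\ p\ge n_1\ge\dots\ge n_k\ge1,\ n_i\in\mathbb N\}.
\]
This constant equals $1+(1-1/p)\,p^{-1/(p-1)}$ for $k=2$, and
$1+\sum_{n=2}^p(n-1)^{n-1}/n^n$ for $k\ge p$.
\end{theorem}

\begin{proof}
Write $V_i(u)=V^*\sum_{n=1}^p\pi_i(n)u^n$, where $\pi_i$ has mass at most one. The
substitution $u=e^{-t}$ in Theorem~\ref{thm:envelope} gives
$W\le V^*\int_0^\infty\max_i\hat\pi_i$, and Lemma~\ref{lem:max} applies.

Conversely, take unit weights and $\alpha_i=\eta$. Let $g_i$ interpolate linearly
the convex sequence $g_i(j)=n_i!\,\eta^{-n_i}\binom{j}{n_i}$. Then
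$V_i(t)=t^{n_i}$. Apply Lemma~\ref{lem:tour} and let $\eta\to0$.

For $k=2$ the maximum is attained at $(p,1)$. For $k\ge p$ it is attained by
using all of $1,\dots,p$, since $\Psi$ is nonnegative and subadditive. Finally,
$\Psi(\ln\frac n{n-1})=(n-1)^{n-1}/n^n$.
\end{proof}

\subsection{An arbitrary utility}

Now the utility is prescribed. We choose only the weights, the rates and a
scale factor. Fix a utility $g\not\equiv0$ with $D(g)<\infty$, put $q=\ln D(g)$ and
$L=\ln q$, and assume that $L\ge2$.

\begin{lemma}\label{lem:power}
For every integer $n$ with $64\le n\le q/(8L)$ there is a place, whose utility is
a positive multiple of $g$, such that
\[
  \alpha\le1/q,\qquad V(1)=1,\qquad |V(t)-t^n|\le Cn^{-1/6}\quad(0\le t\le1).
\]
\end{lemma}

\begin{proof}
Choose $x_0>0$ with $g(2x_0)>e^{q/2}g(x_0)$, and put $\theta=q/(4x_0)$. The
function $g$ is continuous and has polynomial growth, so $g(x)e^{-\theta x}$
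attains its maximum at some point $x_*$. For $x\le x_0$ we have
$g(x)e^{-\theta x}\le g(x_0)<g(2x_0)e^{-2\theta x_0}$. Hence $x_*>x_0$ and
$\theta x_*>q/4$.

Let every fish weigh $x_*/n$, and let $\alpha=ne^{-\theta x_*/n}$. Then
$\alpha\le qe^{-2L}=1/q$. Put
\[
  w_j=g(jx_*/n)\,\frac{\alpha^j}{j!}
     =g(jx_*/n)\,e^{-\theta jx_*/n}\,\frac{n^j}{j!}.
\]
Scale the utility so that $V(1)=1$. Then $V(t)=e^{\alpha(1-t)}\,\E t^{J}$, where
$\Prob(J=j)$ is proportional to $w_j$. By the choice of $x_*$ we have
$w_j/w_n\le p_j/p_n$, where $p_j=e^{-n}n^j/j!$. Stirling's formula gives
$p_n\ge1/(3\sqrt n)$. Chebyshev's inequality for the Poisson law now yields
\[
  \Prob\big(|J-n|>n^{5/6}\big)\le3\sqrt n\cdot n^{-2/3}=3n^{-1/6}.
\]
If $|j-n|\le n^{5/6}$, then $|t^j-t^n|\le2n^{-1/6}$ by \eqref{eq:powers}. Since
$e^\alpha-1\le2/n$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $g$ be a utility with $2\le L=\ln\ln D(g)<\infty$. For every $k\ge2$ there is
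a lake with $k$ places, whose utilities are positive multiples of $g$, such that
\[
  \Wo\ge\Big(1-\frac{C\ln L}{L}\Big)\,G_k(L)\,V^* .
\]
\end{theorem}

\begin{proof}
We may assume that $L$ is large. We may also assume that
$k\le k_0=\lceil L^2\rceil+1$. Indeed, by \eqref{eq:Gbounds} we have
$G_{k_0}(L)\ge(1-e/L)G_k(L)$ for all $k$, and further places can be unused copies
of the last one.

Put $L'=L-20\ln L$ and
\[
  y_i=L^{18}\exp\Big(\frac{k-i}{k-1}\,L'\Big),\qquad i=1,\dots,k .
\]
Then $L^{18}\le y_i\le q/L^2$. Let place $i$ be given by Lemma~\ref{lem:power} with
$n=\lceil y_i\rceil$. Then $V^*=1$, and by \eqref{eq:powers} the assumptions of
Lemma~\ref{lem:tour} hold with $\eta=CL^{-3}$. By concavity,
$I(y_1,\dots,y_k)=G_k(L')\ge(L'/L)G_k(L)$. Since $k\eta\le C/L$ and $G_k(L)\ge1$, the
theorem follows.
\end{proof}

The weights in this section are constant at each place. They can be made
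continuously distributed, as in \cite{ks}, by spreading a weight $z$ uniformly
over $[z-\varepsilon,z]$. This changes the values of $V_i$ used in
Lemma~\ref{lem:tour} arbitrarily little.

\begin{remark}\label{rem:dec}
A decoupling inequality $\E g(M_\sigma)\le c\,\E V(\sigma)$ gives \eqref{eq:price}
with the constant price $cV(1)$, and hence $W\le cV^*$. Take the place of
Lemma~\ref{lem:power} with $n=\lfloor q/(8L)\rfloor$. Let $\sigma=1$ if a fish is
caught before the time $1/n$, and $\sigma=1/n$ otherwise. For large $D(g)$ we get
$\E g(M_\sigma)\ge V(1)-V(1-1/n)\ge1/2$ and $\E V(\sigma)\le\E\sigma\le2/n$. So $c$
is at least of order $e^L/L$, whereas we shall see that $W/V^*\le CL$.
\end{remark}

\section{Construction of the price of time}

The price $V'(1-t)$ of Theorem~\ref{thm:envelope} is not enough for general
utilities. When fish are small and numerous, $V$ is close to a rescaled copy of
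$g$, and it can bend sharply. But a nearly deterministic catch gives the angler
nothing to react to. We shall show that, in effect, only the largest fish need
to be priced.

In Lemmas~\ref{lem:short} and~\ref{lem:window} we consider one place, with utility
$g$ and $V(1)\le1$, and a clock $\tau$ for the natural filtration of $M$. We split
the payoff according to the \emph{absence} $d=1-\tau(1)$. Since
$\tau(1)\le\tau(2b)+1-2b$ for $b\le1/2$,
\begin{equation}\label{eq:early}
  d\le b\quad\text{implies}\quad\tau(2b)\ge b .
\end{equation}

\subsection{Short absence}

The doubling constant enters the upper bound only through the next lemma. The
splitting into two independent halves in its proof is borrowed from the proof
of the Hoffmann-J{\o}rgensen inequality~\cite{hj}.

\begin{lemma}\label{lem:short}
Let $D\ge2$, $D(g)\le D$ and $0<b\le1/(20\ln D)$. Then
\[
  \E\big[g(M_{\tau(1)});\,d\le b\big]\le C\,\ell(2b)/b .
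\]
\end{lemma}

\begin{proof}
Put $\sigma=\min\{\tau(2b),b\}$ and $A=\{\sigma=b\}$. By \eqref{eq:early} it is
enough to show that $\E[g(M_1);A]\le C\,\E\sigma/b$. We may assume that
$\E\sigma>0$.

Repeat the stopping rule $\sigma$ along the path. That is, let $R_0=0$, and let
$R_{j+1}-R_j$ be the value of $\sigma$ on the path $M_{R_j+\,\cdot}-M_{R_j}$. The
pairs $(R_j-R_{j-1},M_{R_j}-M_{R_{j-1}})$ are i.i.d. Put
$n=\lfloor1/(10\,\E\sigma)\rfloor$. Since $\E\sigma\le b<1/10$, we have
$n\ge1/(20\,\E\sigma)$. Using $e^x\le1+2x$ on $[0,1]$, we get
\begin{equation}\label{eq:chernoff}
  \Prob(R_n>1/4)\le e^{-1/(4b)}\big(\E e^{\sigma/b}\big)^n
  \le\exp\Big(-\frac1{4b}+\frac1{5b}\Big)\le\frac1D .
\end{equation}

Let $A_j=\{R_j-R_{j-1}=b\}$, so that $A_1=A$. For $j\le n$ the quantity
\[
  \E[g(M_1);A_j,R_n\le1]=\E[v(M_{R_n},1-R_n);A_j,R_n\le1]
\]
does not depend on $j$, by symmetry. On $\{R_n\le1\}$ at most $1/b$ of the events
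$A_1,\dots,A_n$ occur. Therefore
\[
  \E[g(M_1);A,R_n\le1]\le\frac{V(1)}{nb}\le\frac{20\,\E\sigma}{b}.
\]

On $\{R_n>1\}$ we use $g(M_1)\le Dg(M_1-M_{1/2})+Dg(M_{1/2})$. The event
$A\cap\{R_n>1/2\}$ belongs to $\F_{1/2}$. It is contained in
$A\cap\{R_n-R_1>1/4\}$, so by \eqref{eq:chernoff} its probability is at most
$\Prob(A)/D$. Hence
\[
  D\,\E[g(M_1-M_{1/2});A,R_n>1]\le\Prob(A).
\]
Next, let $J$ be the first index with $R_J\ge1/2$. Then $R_J\le3/4$, so $R_n>1$
implies $R_{J+n}-R_J>1/4$. The latter event is independent of
$g(M_{1/2})\Ind_A$, by the strong Markov property at $R_J$, and has probability
at most $1/D$. By Lemma~\ref{lem:basic}(i) and \eqref{eq:slope},
\[
  D\,\E[g(M_{1/2});A,R_n>1]\le\E[v(M_\sigma,\tfrac12-\sigma);A]
  \le\Prob(A)+2\,\E\sigma .
\]
Since $\Prob(A)\le\E\sigma/b$, the proof is complete.
\end{proof}

\subsection{Absence in a fixed range}

The next lemma needs no growth condition. It produces a price which is a mixture
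of exponential densities, up to an error with bounded integral. The mass of the
mixture is at most an increment of $V$, so that these masses can later be summed
over different ranges.

\begin{lemma}\label{lem:window}
There is an absolute constant $b_0\in(0,1/64]$ with the following property. Let
$0<b\le b_0$ and $b^{7/6}\le a\le b/2$. There is a measure $\pi$ on $[1,1/a]$, not
depending on the clock and of mass at most $V(1-a/2)-V(1-b/2)$, such that
\[
  \E\big[g(M_{\tau(1)});\,a\le d\le b\big]
  \le\int_0^1\big(\hat\pi(t)+C\beta_{a,b}(t)\big)\,d\ell(t),
\]
where
\[
  \beta_{a,b}(t)=\frac1a\,\Ind_{\{t\le2a\}}
  +\Big(\frac1b+\frac a{t^2}+\frac{b^{1/6}}t\Big)\Ind_{\{2a<t\le2b\}} .
\]
Moreover, $\int_0^1\beta_{a,b}(t)\,dt\le C$.
\end{lemma}

\begin{proof}
The last assertion holds because $b^{1/6}\ln(b/a)\le b^{1/6}\ln b^{-1/6}\le1$. Put
\[
  h=2b,\quad u=1-\frac a2,\quad \sigma=\tau(h),\quad
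  \rho=\min\{1-a-\sigma,\,1-h\},\quad A=\{\sigma\ge b\}.
\]
If $a\le d\le b$, then $A$ occurs and $\tau(1)\le\sigma+\rho$. By the strong Markov
property,
\begin{equation}\label{eq:start}
  \E\big[g(M_{\tau(1)});\,a\le d\le b\big]\le\E[v(M_\sigma,\rho);A].
\end{equation}

Put $\lambda=b^{-3/2}$, so that
\begin{equation}\label{eq:param}
  \lambda a^3\ge b^2,\qquad \frac{b}{\lambda a^2}\le b^{1/6},\qquad
  \lambda b^2=b^{1/2}.
\end{equation}
Adding fish of weight zero if necessary, we may assume that the total rate is at
least $\lambda$. Choose $z_0\ge0$ with
$\nu((z_0,\infty))\le\lambda\le\nu([z_0,\infty))$. Call a fish \emph{big} if its
weight exceeds $z_0$, and \emph{small} if its weight is less than $z_0$. Classify
fish of weight $z_0$ by independent coin tosses, so that big fish have rate
exactly $\lambda$. We enlarge the filtration accordingly. Then $M=B+S$, where the
big catch $B$ and the small catch $S$ are independent compound Poisson processes
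with jump measures $\nu_B$ and $\nu_S$. Put
\[
  m=\E S_1,\qquad \mu=m+\lambda z_0,\qquad r=\mu a/4,\qquad Z_t=S_t-mt .
\]
If $z_0=0$, then $S=Z=0$ and $r=0$, and the estimates \eqref{eq:bad} and
\eqref{eq:replace} below are trivial. In proving them we assume $z_0>0$, and use
$z_0/\mu\le1/\lambda$ and $\int z^2\nu_S(dz)\le z_0m$.

\medskip\noindent
\emph{Step 1: an excess of small fish contributes little.}
Let $\varphi(z)=\sqrt{1+z^2/r^2}-1$. Then $\varphi\ge0$, $\varphi(0)=0$,
$|\varphi'|\le1/r$, $\varphi''\le1/r^2$, and $\varphi(z)>1/3$ for $z>r$. For $t\le h$
consider the martingales
\[
  \xi_t=v(M_t,1-a-t)\quad\text{and}\quad \zeta_t=v(M_t,u-t)\ge\xi_t .
\]
By \eqref{eq:gen}, the compensator of $\xi_t\varphi(Z_t)$ has the density
\begin{align*}
  &\xi_t\int\big[\varphi(Z_t+z)-\varphi(Z_t)-z\varphi'(Z_t)\big]\,\nu_S(dz)\\
  &\qquad+\int\big[v(M_t+z,1-a-t)-\xi_t\big]\big[\varphi(Z_t+z)-\varphi(Z_t)\big]\,\nu_S(dz).
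\end{align*}
By \eqref{eq:gen} and by \eqref{eq:slope} with $s=a/2$, this is at most
\[
  \frac{z_0m}{2r^2}\,\zeta_t+\frac{z_0}{r}\cdot\frac{2\zeta_t}{a}
  \le\frac{16}{\lambda a^2}\,\zeta_t .
\]
Lemma~\ref{lem:basic}(i) with $\chi=\sigma/h$, together with $V'(u)\le2/a$, gives
\[
  \E\int_0^\sigma\zeta_t\,dt=\E[\sigma\zeta_\sigma]
  \le\Big(1+\frac{2h}a\Big)\E\sigma\le\frac{5b}a\,\ell(h).
\]
The process $\xi\varphi(Z)$ is nonnegative and starts from zero. By localization,
Fatou's lemma and \eqref{eq:param}, we obtain
\begin{equation}\label{eq:bad}
  \E[v(M_\sigma,\rho);Z_\sigma>r]\le3\,\E[\xi_\sigma\varphi(Z_\sigma)]
  \le\frac{240\,b}{\lambda a^3}\,\ell(h)\le\frac{240\,\ell(h)}{b}.
\end{equation}

\medskip\noindent
\emph{Step 2: otherwise the small fish can be replaced by independent ones.}
Put
\[
  \ti g(x)=\E g(x+S_u),\qquad \ti v(x,t)=\E\ti g(x+B_t),\qquad \ti V(t)=\ti v(0,t).
\]
The function $\ti g$ is convex and nondecreasing. We have $\ti V(u)=V(u)\le1$ and
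$\ti V\ge V$ on $[0,u]$. By \eqref{eq:gen},
\begin{equation}\label{eq:crude}
  \ti V'(u)=\int[v(z,u)-V(u)]\,\nu_B(dz)\le V'(u)\le2/a .
\end{equation}

Fix a number $s\in[0,h]$, and let $U$ be the sum of independent copies of $S_s$
and $M_{a/2}$. Lower the weight of each big fish in $U$ to $z_0$. The resulting
variable has mean $ms+2r$ and variance at most $3bz_0\mu$. By Chebyshev's
inequality and \eqref{eq:param},
\[
  \Prob(U<ms+r)\le\frac{3bz_0\mu}{r^2}\le48\,b^{1/6}=:\varepsilon .
\]
We choose $b_0$ so that $\varepsilon\le1/2$. For $x\ge0$, $0\le y\le ms+r$ and
$0\le t\le1-a-s$ it follows that
\[
  (1-\varepsilon)\,v(x+y,t)\le\E v(x+U,t)
  =\E g\big(x+B_{t+a/2}+S_{s+t+a/2}\big)\le\ti v(x,t+a/2).
\]
Substituting $(s,x,y,t)=(\sigma,B_\sigma,S_\sigma,\rho)$, we get
\begin{equation}\label{eq:replace}
  v(M_\sigma,\rho)\le(1+Cb^{1/6})\,\ti v(B_\sigma,\rho+a/2)
  \qquad\text{on }\{Z_\sigma\le r\}.
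\end{equation}

Now $\rho+a/2=\min\{u-\tau(h),w-h\}$ with $w=1+a/2$, and
$\min\{u,w-t\}=u-(t-a)^+$. Lemma~\ref{lem:basic}(ii), applied to $B$ and $\ti g$,
gives
\[
  \E[\ti v(B_\sigma,\rho+a/2);A]
  \le\ti V(u)\,\Prob(A)+\int_0^h\ti V'\big(u-(t-a)^+\big)\,d\ell(t).
\]
Since $\Prob(A)\le\ell(h)/b$, we conclude from \eqref{eq:start}, \eqref{eq:bad} and
\eqref{eq:replace} that
\begin{equation}\label{eq:mid}
  \E\big[g(M_{\tau(1)});\,a\le d\le b\big]
  \le\int_0^h\Big[\frac Cb+(1+Cb^{1/6})\,\ti V'\big(u-(t-a)^+\big)\Big]\,d\ell(t).
\end{equation}
For $t\le2a$ the integrand is at most $C/a$, by \eqref{eq:crude}. It remains to
estimate it for $2a<t\le h$.

\medskip\noindent
\emph{Step 3: the price of the big fish.}
Let $N$ be the number of big fish caught in $[0,u]$. Put $f=g(M_u)$ and
$K=N/u-\lambda$. Then $\E f\le1$, $\E K=0$, and $\E[f\mid N]$ is nondecreasing in
$N$. Comparing Poisson probabilities, we find for $0\le s\le h$
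\begin{equation}\label{eq:tilt}
  \ti V(u-s)=\E[fQ_s],\qquad\text{where } Q_s=(1-s/u)^Ne^{\lambda s}\le e^{-sK}.
\end{equation}
Differentiating in $s$ and using $\lambda b\le1/b$, we get
\begin{equation}\label{eq:deriv}
  \ti V'(u-s)=\E\Big[fQ_s\,\frac{uK+\lambda s}{u-s}\Big]
  \le(1+Cb)\,\E\big[fK^+e^{-sK}\big]+\frac Cb .
\end{equation}

Let $\bar K$ be the point of $[1,1/a]$ nearest to $K$, and define
\[
  \pi_0(\,\cdot\,)=\E\big[f\,(1-e^{-bK/4})^+;\ \bar K\in\cdot\,\big].
\]
The mass $|\pi_0|$ is at most one, and it equals
$\E[f(1-e^{-bK/4})]+\E[f(e^{-bK/4}-1)^+]$. By \eqref{eq:tilt} and $a\le b/2$, the
first term is at most
\[
  \ti V(u)-\ti V(u-b/4)\le V(1-a/2)-V(1-b/2)=:\Delta .
\]
In the second term, $\E[f\mid N]$ is nondecreasing in $N$ and the other factor is
nonincreasing in $N$. By Chebyshev's association inequality the term is at most
\[
  \E(e^{-bK/4}-1)^+\le\big(\E e^{-bK/2}-1\big)^{1/2}
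  \le\big(e^{\lambda b^2/(8u)}-1\big)^{1/2}\le Cb^{1/4}.
\]
Here we used the Cauchy--Schwarz inequality, the bound $\E e^{-bK/4}\ge1$, and the
Laplace transform of the Poisson law. Thus $|\pi_0|\le\Delta+Cb^{1/4}$. Let $\pi$
be the multiple of $\pi_0$ with mass $\min\{|\pi_0|,\Delta\}$. It does not depend on
the clock. Since $ye^{-yt}\le1/t$,
\begin{equation}\label{eq:trim}
  \hat\pi_0(t)\le\hat\pi(t)+Cb^{1/4}/t,\qquad \hat\pi(t)\le1/t .
\end{equation}

Let $2a<t\le h$ and $s=t-a$, so that $s\ge a$ and $s\ge t/2$. The function
$y\mapsto ye^{-sy}$ decreases on $[1/a,\infty)$, and $ye^{-by/4}\le4/b$. Hence, for
$K>0$,
\[
  Ke^{-sK}\le(1-e^{-bK/4})\big(\bar Ke^{-s\bar K}+1\big)+4/b .
\]
Also $ye^{-ys}-ye^{-yt}\le ay^2e^{-ys}\le4a/t^2$ for all $y>0$. Therefore
\[
  \E\big[fK^+e^{-sK}\big]\le\hat\pi_0(t)+\frac{4a}{t^2}+\frac5b .
\]
Together with \eqref{eq:deriv} and \eqref{eq:trim}, this shows that the integrand
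in \eqref{eq:mid} is at most $\hat\pi(t)+C\beta_{a,b}(t)$.
\end{proof}

\subsection{Arbitrary absence}

The two lemmas can now be combined into a bound which matches
Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $L=\ln\ln D\ge2$. For every lake with $k$ places whose utilities satisfy
$D(g_i)\le D$,
\[
  W\le\big(G_k(L)+C\ln L\big)\,V^*\le\big(e^{-1}L+C\ln L\big)\,V^* .
\]
\end{theorem}

\begin{proof}
Scale the utilities so that $V^*=1$, and put $q=\ln D$. Start from the constant
$b_0$ of Lemma~\ref{lem:window}. As long as $b_j>1/(20q)$, put
\[
  b_{j+1}=\max\big\{b_j^{7/6},\ 1/(40q)\big\}\le b_j/2 .
\]
The sequence ends with some $b_n\le1/(20q)$, where $n\le C\ln L$.

Fix a place $i$ and a clock. On $\{d\le b_n\}$ apply Lemma~\ref{lem:short}. On each
of the events $\{b_{j+1}\le d\le b_j\}$, $j<n$, apply Lemma~\ref{lem:window}. For
the remaining event put $\sigma=\min\{\tau(1),1-b_0\}$. Then
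Lemma~\ref{lem:basic}(i) and \eqref{eq:slope} give
\[
  \E\big[g_i(M^i_{\tau(1)});\,d\ge b_0\big]\le\E\Phi(M^i_\sigma,0)
  \le\E\Phi(M^i_\sigma,1-b_0-\sigma)\le\ell(1)/b_0 .
\]

Let $\pi_i$ be the sum of the $n$ measures supplied by Lemma~\ref{lem:window}. It
is carried by $[1,40q]$, and its mass is at most
\[
  \sum_{j<n}\big[V_i(1-b_{j+1}/2)-V_i(1-b_j/2)\big]\le V_i(1)\le1 .
\]
We have proved \eqref{eq:price} with $\gamma_i=\hat\pi_i+C\beta$, where
\[
  \beta(t)=1+\frac1{b_n}\,\Ind_{\{t\le2b_n\}}+\sum_{j<n}\beta_{b_{j+1},b_j}(t).
\]
The function $\beta$ is the same for all places, and $\int_0^1\beta\le C\ln L$. By
\eqref{eq:reduction} and Lemma~\ref{lem:max},
$W\le G_k(L+\ln40)+C\ln L$. The Lipschitz property of $G_k$ and
\eqref{eq:Gbounds} finish the proof.
\end{proof}

Let $\Gamma_k(g)$ be the supremum of $W/V^*$ over all lakes with $k$ places whose
utilities are positive multiples of $g$.

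\begin{corollary}\label{cor:main}
Let $g$ be a utility with $2\le L=\ln\ln D(g)<\infty$. Then
\[
  |\Gamma_k(g)-G_k(L)|\le C\ln L\quad(k\ge2),\qquad
  \Big|\sup_k\Gamma_k(g)-\frac Le\Big|\le C\ln L .
\]
Moreover, $\Gamma_k(g)/G_k(L)\to1$ as $L\to\infty$, uniformly in $k$ and $g$. All
these statements remain true if $W$ is replaced by $\Wo$ in the definition of
$\Gamma_k$.
\end{corollary}

\begin{proof}
The two inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} and
from \eqref{eq:Gbounds}. Theorem~\ref{thm:lower} also gives the lower bound for
the ratio. If $k\le\sqrt L$, then $\Gamma_k(g)\le k$ by
Theorem~\ref{thm:envelope}, while $G_k(L)\ge k\Psi(\sqrt L)=(1-o(1))k$. If
$k>\sqrt L$, then $G_k(L)\ge(1-o(1))\sqrt L$ by monotonicity in $k$, so the error
$C\ln L$ is negligible.
\end{proof}

\begin{example}\label{ex:two}
Take two places with unit weights and a common rate $\alpha$. Let $g_1$
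interpolate $j(j-1)/\alpha^2$ linearly, and let $g_2(x)=x/\alpha$. Then
$V_1(t)=t^2$ and $V_2(t)=t$, so staying at either place gives $1$. Suppose that the
angler starts at place $1$, and moves at the time $1/2$ if he has caught nothing.
His expected payoff is
\[
  1+e^{-\alpha/2}\big(V_2(\tfrac12)-V_1(\tfrac12)\big)=1+\tfrac14e^{-\alpha/2}>1 .
\]
The strict improvement persists if a small linear term is added to $g_1$, which
makes $g_1$ strictly increasing and place $1$ strictly better. This disproves the
statement of \cite{ks} on convex utilities. By Theorem~\ref{thm:poly}, $5/4$ is the
best constant for lakes of degree at most two, for every $k\ge2$.
\end{example}

\begin{example}
Let $g(x)=x^p$ with real $p\ge1$, so that $D(g)=2^p$. A multiple of $g$ can be
absorbed in the weights, so all places may have the same utility. Consider the
inequality
\[
  \sum_{i=1}^k\E\big(M^i_{\tau_i(1)}\big)^p\le c_p\,\max_i\E\big(M^i_1\big)^p .
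\]
By Corollary~\ref{cor:main}, the least $c_p$ for which it holds for all $k$, all
lakes and all strategies is $e^{-1}\ln p+O(\ln\ln p)$ as $p\to\infty$.
\end{example}

The last two examples show that neither the absence of costs nor the Poisson
assumption can be dropped from Theorem~\ref{thm:upper}.

\begin{example}\label{ex:cost}
Subtract from the payoff a cost $c_i(\tau_i(1))$ for each place, as in \cite{ks}.
The natural benchmark is now the best single place with optimal stopping. The
gain over it is at most $k$, because each $\tau_i(1)$ is a stopping time once the
other paths are fixed. This bound is sharp already for $g_i(x)=x^2$ and linear
costs.

Let $0<\varepsilon<1$, $s_0=0$ and $s_i=\varepsilon^{k-i}$ for $1\le i\le k$. Give place
$i$ the rate $\alpha\le1$, the weights $1/(\alpha s_i)$ and the cost
$c_i(t)=s_i^{-2}(\alpha^{-1}+2-2s_i)\,t$. The expected net payoff of a stopping
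time $\sigma\le1$ at this place is
\[
  \frac2{s_i^2}\,\E\int_0^\sigma\Big(\frac{N_i(t)}\alpha-1+s_i\Big)\,dt .
\]
The integrand is positive after the first catch. Before the first catch a
stopping time coincides with a constant (see \cite{bremaud}). So the best rules
for a single place wait until a fixed moment, and stay to the end if a fish has
come. If the waiting occupies the part $[s,s']$ of the day, then conditioning on
the moment of the first catch shows that the payoff is
\[
  \frac2{s_i^2}\int_s^{s'}\big(s_i-t+O(\alpha)\big)\,dt .
\]
As $\alpha\to0$, the value of each single place therefore tends to $1$. Waiting at
place $i$ during $[s_{i-1},s_i]$, and settling at the first catch, gives in the
limit $1+(k-1)(1-\varepsilon)^2$. This is arbitrarily close to $k$.
\end{example}

\begin{example}
Let the utilities be $g_i(x)=x$, with no costs, and let all weights equal
$1/\varepsilon$. Let the catches follow renewal processes whose holding times lie in
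$(0,1/k)$ with probability $\varepsilon$, and exceed $1$ otherwise. A single place
gives at most $1/(1-\varepsilon)$, while spending the time $1/k$ at every place gives
at least $k$.
\end{example}

\section{Conclusions}

In the Poisson model without costs, convex utilities do not make it optimal to
stay at one place, but the possible improvement grows very slowly with their
steepness. To first order, the largest improvement depends on the utility only
through its doubling constant $D$, and it equals $G_k(\ln\ln D)$. It is attained
asymptotically by settling at the first catch, so the freedom to return does not
change it at this order. For lakes of bounded degree the same holds with exact
constants. We have not determined the true order of the remainder in
Corollary~\ref{cor:main}; our bound for it is $O(\ln\ln\ln D)$.

\end{document}
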